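# An order versus convergence time trade-off for discrete-time adaptive observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast an adaptive observer of a given order can converge under persistent excitation. The plants are stable, minimal linear systems of order $n$ with $p\ge2$ unknown input gains and an intermittently measured output, having either a feedthrough term or an invertible state matrix. They are two-rule Takagi-Sugeno (T-S) models. For deterministic observers with $m$ states and continuous updates, the best worst-case settling time at excitation level $\mu\to0$ is
$$\mu^{-(p-\lfloor m/n\rfloor)+o(1)}.$$
This holds for $n\le m<np$, apart from at most $p(p+7)/2$ orders in each block of $n$, when the excitation window grows faster than $\log(1/\mu)$ and more slowly than every power of $1/\mu$. The lower bound uses a waist inequality, and an exponentially convergent observer with a reduced filter attains the exponent. In an example with $n=p$ even and an inverse polynomial excitation level, $O(p^2)$ states give settling time $O(p^2)$, whereas $p^2/2$ states require at least $p^p/5$ steps.

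## 1. Introduction

An adaptive observer reconstructs the $n_x$ states and the $n_\theta$ constant parameters of a plant from its inputs and outputs. The continuous-time design of Cho and Rajamani (1997) keeps only the two estimates, so its order is $n_x+n_\theta$. It requires a structural condition on the plant.

Srinivasarengan *et al.* (2017) propose a discrete-time observer of the same order for plants in T-S form. Its gains come from matrix inequalities, and the error is assessed by an $\mathbb L_2$ bound in which the plant state and input act as disturbances. The authors regard their results as conservative and suggest examining the structure of Guyader and Zhang (2003).

That structure, like the one of Ţiclea and Besançon (2016), carries an auxiliary $n_x\times n_\theta$ filter. It gives exponential convergence for time-varying plants under persistent excitation, but the order becomes quadratic. These designs do not tell us whether better gains, or a different nonlinear update, could replace the filter.

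The closest lower bounds we know come from learning with limited memory. Raz (2016) showed that learning parities takes quadratic memory or exponentially many samples. Bounds for real linear problems were obtained by Dagan *et al.* (2019) and Sharan *et al.* (2019). OpenAI (2026) proved that $\Omega(p\log(1/\varepsilon))$ Gaussian samples are needed for accuracy $\varepsilon$ with $O(p^2)$ bits. All of these results count bits, so they do not constrain a real-valued observer state. For linear systems, Ran-Milo *et al.* (2026) bound the number of filters needed for prediction, but only among bounded linear combinations of fixed filters. Topological arguments do apply to real-valued information (see, e.g., Ullrich, 2026). In our problem, however, the observer must be confused repeatedly, using inputs that stay persistently exciting.

In this paper we determine the cost of omitting all or part of the filter, for plants with a single measured premise variable. The contributions are:

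- a lower bound on the settling time of every deterministic observer with continuous updates (Theorem 1);
- an observer with any number $1\le\ell\le n_\theta$ of filter columns (Theorem 2);
- the exact exponent, for the orders and windows given in the abstract: each missing column costs one power of the excitation level (Corollary 2).

We know of no earlier bound that relates the order of a general adaptive observer to its convergence time under persistent excitation.

Sec. 2 collects known results and Sec. 3 states the problem. The lower bound is proved in Sec. 4 and the observer is designed in Sec. 5. An example is given in Sec. 6, and Sec. 7 concludes.

## 2. Preliminaries

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|\cdot\|_\infty$ for the largest absolute row sum of a matrix. The closed unit ball of $\mathbb R^j$ is $\mathbb B^j$, and $\gamma_j(t)$ is the standard Gaussian measure of $t\mathbb B^j$. A *continuum* is a nonempty compact connected set.

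Throughout, $N=np$. A point $D\in\mathbb R^N$ is split into blocks $D_1,\dots,D_n\in\mathbb R^p$, and for $Z\subset\mathbb R^N$ we put $Z_i=\{D_i:D\in Z\}$.

### 2.2. Preliminary Results

**Lemma 1** (Gromov, 2003; Klartag, 2017, Theorem 1.1). *Let $1\le M\le N$. Every continuous map $\mathbb R^N\to\mathbb R^M$ has a level set whose $t$-neighbourhood has standard Gaussian measure at least $\gamma_M(t)$ for all $t>0$.*

**Lemma 2.** *Let $X$ be a compact metric space and $f:X\to\mathbb R^m$ be continuous. There is a continuous $\tilde f:X\to\mathbb R^{m+1}$ such that each level set of $\tilde f$ is a union of at most $m+1$ continua, on each of which $f$ is constant.*

This combines three classical theorems.

1. The space $Y$ of connected components of the level sets of $f$ is compact and metrizable, and the induced map $Y\to\mathbb R^m$ has zero-dimensional fibres (the monotone-light factorization; Whyburn, 1942).
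2. Consequently $\dim Y\le m$ (Hurewicz and Wallman, 1941, Theorem VI 7).
3. A compact metric space of dimension at most $m$ has a continuous, at most $(m+1)$-to-one map into $\mathbb R^{m+1}$ (Hurewicz, 1933; see Tuncali and Valov, 2003).

The map $\tilde f$ is the quotient map $X\to Y$ followed by the map in the third statement.

**Lemma 3** (see Kechris, 1995). *Let $P$ be a Polish space and $K$ a compact metric space. A closed subset of $P\times K$ that projects onto $P$ contains the graph of a Borel map $P\to K$.*

We also use two standard facts. Among the translates of a linear subspace, the subspace itself has the $t$-neighbourhood of largest Gaussian measure. The projection of a uniform point of $\mathbb B^p$ on a $j$-dimensional subspace has density at most
$$\operatorname{vol}(\mathbb B^{p-j})/\operatorname{vol}(\mathbb B^p)\le p^{j/2}.\tag{1}$$

## 3. System Model and Problem Formulation

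### 3.1. System model structure

Consider the plant
$$\xi_{k+1}=A\xi_k+b\,u_k^T\theta,\qquad y_{k+1}=s_k\,(c\,\xi_k+g_0u_k^T\theta),\qquad \xi_0=0,\quad y_0=0.\tag{2}$$
Here $\xi_k\in\mathbb R^n$, and $\theta\in\mathbb B^p$ is unknown, with $p\ge2$. The input $u_k\in\mathbb B^p$, the sensor gate $s_k\in\{0,1\}$ and the scalar output $y_k$ are known exactly at time $k$.

With $x_k=(\xi_k,y_k)$, this is a T-S model with a constant output matrix, $n_x=n+1$ and $n_\theta=p$. Its weighting functions are $1-s_k$ and $s_k$, and its submodels are
$$x_{k+1}=\begin{bmatrix}A&0\\ \sigma c&0\end{bmatrix}x_k+\begin{bmatrix}b\\ \sigma g_0\end{bmatrix}u_k^T\theta,\qquad\sigma=0,1 .$$
It therefore belongs to the class of Srinivasarengan *et al.* (2017). Put $g_j=cA^{j-1}b$ for $j\ge1$. The following is assumed throughout.

**Assumption.** $A$ is Schur stable, $(A,b,c)$ is minimal, and $g_0\ne0$ or $\det A\ne0$. The output is scaled so that $\sum_{j\ge0}|g_j|\le1$.

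We have $y_k=\phi_k^T\theta$, where
$$\phi_0=0,\qquad\phi_{k+1}=s_k\sum_{j=0}^kg_ju_{k-j},\qquad\|\phi_k\|\le1 .$$
For $0<\mu\le1$, a sequence $(u_k,s_k)$ is called *$(W,\mu)$-exciting* if
$$\sum_{j=k}^{k+W-1}\phi_j\phi_j^T\succeq\mu^2I\qquad\text{for all }k\ge0.\tag{3}$$

### 3.2. Observer structure

An *observer of order $m$* is a system
$$z_{k+1}=F_k(z_k,u_k,s_k,y_k),\qquad\hat\theta_k=G_k(z_k),\qquad z_k\in\mathbb R^m,\tag{4}$$
with a fixed $z_0$, continuous maps $F_k$ and arbitrary maps $G_k$. These may depend on $A,b,c,g_0,W$ and $\mu$. No Lipschitz bound is imposed.

Its *settling time* is the least $T\in\mathbb N\cup\{\infty\}$ such that $\|\hat\theta_k-\theta\|\le1/4$ for all $k\ge T$, all $\theta\in\mathbb B^p$ and all $(W,\mu)$-exciting sequences. The problem is to find $T(m,W,\mu)$, the least settling time among observers of order $m$.

### 3.3. Load-and-read representation

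Let $\nu$ be the first index with $g_\nu\ne0$, and let $H=(g_{\nu+i+j-1})_{i,j=1}^n$. This matrix is the product of the observability matrix, $A^\nu$ and the controllability matrix, so it is invertible. Set
$$\kappa=\tfrac12\min\{|g_\nu|,\ 1/\|H^{-1}\|_\infty\}.$$
Let $\tau$ be the least integer with $\tau\ge2n+\nu+1$ and $\sum_{j>\tau-n}|g_j|\le\mu$. For a fixed plant, $\tau=O(\log(2/\mu))$.

Divide time into *rounds* of length $\tau$. A round starting at time $k_0$ is specified by $D\in\kappa\mathbb B^N$, an index $i\in\{1,\dots,n\}$ and an offset $\omega\in|g_\nu|\mathbb B^p$:

- **Load.** Apply $u_{k_0+n-j}=\sum_{l}(H^{-1})_{jl}D_l$ for $j=1,\dots,n$.
- **Offset.** Apply $u_{k_0+n+i-1}=\omega/g_\nu$.
- **Read.** Set $s_k=1$ at $k=k_0+n+i-1+\nu$.

All other values of $u_k$ and $s_k$ in the round are zero. These inputs lie in $\mathbb B^p$. The only regressor of the round that can be nonzero occurs one step after the reading, and it equals
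$$\phi=D_i+\omega+d,\qquad\|d\|\le\mu.\tag{5}$$
The term $d$ comes from the inputs of earlier rounds, whose lags all exceed $\tau-n$.

During the load the observer sees $s_k=y_k=0$. Its state after the load is therefore a continuous function of $z_{k_0}$ and $D$. It has to compress $D$ before it learns which block will be read.

## 4. Lower bound for joint state and parameter estimation

**Theorem 1.** *Let $1\le\ell\le p-1$, $q=p-\ell$ and $m\le n(\ell+1)-2$. Let $L\ge2p$ be an integer and $W\ge2L\tau$. Suppose that*
$$\beta:=6000\,N^5\kappa^{-1}\mu^{1-2p/L}<1,$$
*and put $J=\lfloor\beta^{-q}/5\rfloor$. For every observer (4) there are $\theta\in\mathbb B^p$ with $\|\theta\|\ge1/2$ and two $(W,\mu)$-exciting sequences, one applied with parameter $\theta$ and the other with $-\theta$, that give the same observer state at the times $0,\tau,\dots,J\tau$. Consequently,*
$$T(m,W,\mu)\ge\tfrac15\,\beta^{-q}.\tag{6}$$

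**Proof.** We first find a connected set of loads that the observer cannot distinguish. For most parameters, a suitable load in this set produces any prescribed small output exactly. Random offsets then supply the excitation.

*A large connected level set.* Put $r=1/(20N^3\sqrt n)$. We claim that for every continuous $f:\mathbb B^N\to\mathbb R^m$ there are a continuum $Z$ on which $f$ is constant, an index $i$ and points $v_0,\dots,v_q\in Z_i$ with
$$\operatorname{vol}_q(v_1-v_0,\dots,v_q-v_0)\ge r^q.\tag{7}$$
The left side denotes the volume of the parallelepiped spanned by the vectors.

By adding zero coordinates to $f$, we may assume $m=n(\ell+1)-2$. Put $M=m+1$, so that $M+1\le N$, and put $t=1/(5N)$. Take $\tilde f$ from Lemma 2, and let $\pi$ be the nearest-point projection on $\mathbb B^N$. Apply Lemma 1 to $x\mapsto\tilde f(\pi(x/(4N)))$. The map $\pi$ is 1-Lipschitz and fixes $\mathbb B^N$. Hence there is a level set $S$ of $\tilde f$ such that, for a standard Gaussian vector $X\in\mathbb R^N$,
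$$\gamma_M(t)\le\Pr(\|X\|>4N)+\Pr\big(\operatorname{dist}(X,4NS)\le t\big).\tag{8}$$

Since $\mathbb E\,e^{\|X\|^2/4}=2^{N/2}$, the first term is at most
$$(\sqrt2\,e^{-4N})^N\le\tfrac12(10N^{3/2})^{-N}\le\tfrac12\gamma_M(t).$$
The last inequality holds because $t\mathbb B^M$ contains the cube $[-t/\sqrt N,t/\sqrt N]^M$.

Suppose the claim is false, and let $Z$ be one of the at most $M$ continua that form $S$. In $Z_i$, choose points successively, each at distance at least $r$ from the affine hull of the previous ones. Since (7) fails, the process stops with at most $q$ points. So every $Z_i$ lies within distance $r$ of an affine subspace of dimension $q-1$.

It follows that $4NZ$ lies within distance $4Nr\sqrt n=t/N$ of an affine subspace of codimension $N-n(q-1)=M+1$. With $t'=t(1+1/N)$, the second term of (8) is therefore at most
$$M\gamma_{M+1}(t')\le0.8\,Mt'\gamma_M(t')\le0.8\,Mt\,(1+1/N)^{M+1}\gamma_M(t)\le0.44\,\gamma_M(t).$$
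The two estimates contradict (8), which proves the claim. By scaling, it holds on $\kappa\mathbb B^N$ with $\kappa r$ in place of $r$.

*A reference trajectory.* Put $\epsilon=24\sqrt p\,\mu^{1-2p/L}$. Since $\beta<1$, we have $24\sqrt p\,\mu\le\epsilon\le\kappa$. For each of the first $J$ rounds, draw $a$ uniformly from $\epsilon\mathbb B^p$ and $\zeta$ uniformly from $[-\epsilon,\epsilon]$, all independently.

We define observer states at the round boundaries, starting from $z_0$ and without using the plant. Given the state at the start of a round, let $f(D)$ be the state after loading $D\in\kappa\mathbb B^N$. Choose $Z,i,v_0,\dots,v_q$ from the claim, and let $\bar v$ be the mean of the $v_j$. Feed the observer any load $D\in Z$, the index $i$, the offset $\omega=a-\bar v$ and the output value $\zeta$ after the reading. All other outputs are zero. The resulting state does not depend on the choice of $D\in Z$.

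Equip the continua in $\kappa\mathbb B^N$ with the Hausdorff metric, under which they form a compact space. The conditions on the initial state and $(Z,i,v_0,\dots,v_q)$ are closed, so Lemma 3 makes the choices measurable. They depend only on the draws of earlier rounds.

*Exceptional parameters.* In each of these rounds, define the symmetric set
$$\mathcal E=\{\theta\in\mathbb B^p:\ |(v_j-v_0)^T\theta|\le6q\epsilon\ \text{ for }j=1,\dots,q\}.$$
By (7), its projection on the span of the $v_j-v_0$ has volume at most $(12q\epsilon/(\kappa r))^q$. By (1), it occupies a fraction at most
$$\big(12p^{3/2}\epsilon/(\kappa r)\big)^q\le\beta^q$$
of $\mathbb B^p$. The shell $\|\theta\|\ge1/2$ occupies at least half of the ball. By Fubini's theorem, we can fix $\theta$ in this shell such that
$$\Pr(\theta\in\mathcal E\text{ in at least one of the $J$ rounds})\le2J\beta^q.\tag{9}$$

Let $\vartheta\in\{\theta,-\theta\}$. The $q+1$ numbers $(v_j-\bar v)^T\vartheta$ sum to zero. If all are below $3\epsilon$, or all are above $-3\epsilon$, their absolute values sum to at most $6q\epsilon$, and then $\theta\in\mathcal E$. Since $Z$ is connected, we obtain
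$$\theta\notin\mathcal E\quad\Longrightarrow\quad\{(D_i-\bar v)^T\vartheta:D\in Z\}\supseteq[-3\epsilon,3\epsilon].\tag{10}$$

*Matching the outputs.* We now construct the inputs for the plant with parameter $\vartheta$. In each of the first $J$ rounds, use the index and the offset of the reference trajectory. Put $\lambda=\zeta-a^T\vartheta$, and load a point $D\in Z$ that minimizes
$$|(D_i-\bar v+d)^T\vartheta-\lambda|,$$
where $d$ is the term in (5) for this run. By Lemma 3, $D$ can be taken to be a Borel function of $\lambda$ and the earlier draws.

We have $|\lambda|\le2\epsilon$ and $|d^T\vartheta|\le\epsilon$. If $\theta\notin\mathcal E$, the minimum is zero by (10), and (5) gives
$$\phi^T\vartheta=(D_i-\bar v+d)^T\vartheta+a^T\vartheta=\zeta .$$
By induction over the rounds, outside the event in (9) both runs follow the reference trajectory at the times $0,\tau,\dots,J\tau$.

*Maintaining excitation.* Condition on the earlier draws. Whether or not $\theta\in\mathcal E$, the regressor has the form $\phi=a+R(\lambda)$ for a Borel function $R$. The density of $(a,\lambda)$ is at most twice the uniform density on $\epsilon\mathbb B^p\times[-2\epsilon,2\epsilon]$. For every fixed unit vector $v$, (1) therefore gives
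$$\Pr\big(|\phi^Tv|\le2\mu\mid\text{earlier draws}\big)\le8\sqrt p\,\mu/\epsilon=\tfrac13\mu^{2p/L}.$$

Call $L$ consecutive rounds *deficient* if their regressors do not satisfy $\sum\phi\phi^T\succeq\mu^2I$. In that case some unit vector $v$ has $|\phi^Tv|<\mu$ in all these rounds. Fix a $\mu$-net of the unit sphere with at most $(3/\mu)^p$ points. As $\|\phi\|\le1$, some point $v'$ of the net has $|\phi^Tv'|\le2\mu$ in all these rounds. A given block of $L$ rounds is thus deficient with probability at most
$$(3/\mu)^p\,3^{-L}\mu^{2p}\le\mu^p\le\beta^q .$$

The two runs contain at most $2J$ such blocks. Together with (9), the total failure probability is at most $4J\beta^q<1$. Fix draws for which no failure occurs.

After round $J$, continue both runs with $D=0$, $i=1$ and offsets cycling through $g_\nu e_1,\dots,g_\nu e_p$, where the $e_j$ are the coordinate vectors. By (5), the regressors of any $p$ consecutive rounds of this kind form a matrix with least singular value at least $|g_\nu|-\sqrt p\,\mu\ge\mu$.

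Every window of length $W$ contains at least $2L-1$ consecutive complete rounds. These include $L$ rounds of the first kind or $p$ rounds of the second kind. Hence both sequences satisfy (3).

Finally, the two estimates coincide at time $J\tau$, while the parameters are at distance at least $1$. One of the errors is at least $1/2$, so the settling time is at least $J+1\ge\beta^{-q}/5$. ∎

**Corollary 1.** *Let $n\ge p+3$, and let $L,W,\beta$ be as in Theorem 1. Every observer (4) of order $n_x+n_\theta$ has settling time at least $\frac15\beta^{-(p-1)}$. This includes the observers of Srinivasarengan et al. (2017), for every choice of gains and continuous weighting functions.*

Indeed, $n+1+p\le2n-2$, so Theorem 1 applies with $\ell=1$.

**Remark 1.** At each time $j\tau$ with $0\le j\le J$, the squared parameter errors of the two runs sum to at least $2\|\theta\|^2\ge1/2$. One of the runs, with parameter $\vartheta$, therefore satisfies
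$$\sum_{k=0}^{J\tau}\|\hat\theta_k-\vartheta\|^2\ge\frac{J+1}4 .\tag{11}$$

**Remark 2.** Claim (7) is a variant of the waist inequality. Related statements for polyhedral targets are given by Akopyan *et al.* (2016) and Huo *et al.* (2026). The use of a small random offset to avoid singularity is borrowed from smoothed analysis (Sankar *et al.*, 2006). The load-and-read round is modelled on the index problem of one-way communication complexity.

## 5. Reduced-Filter Adaptive Observer Design

To attain the exponent $q$, we keep only $\ell$ columns of the usual filter and search over the missing directions. Running through a fixed list of candidates is an old idea in adaptive control (Mårtensson, 1985). Refining a parameter grid around the current estimate is used by Chong *et al.* (2015).

Fix $1\le\ell\le p$, and put $q=p-\ell$ and $\eta=\mu/(10\sqrt W)$. Write $\theta=(\theta',\theta'')$ with $\theta'\in\mathbb R^{\ell-1}$ and $\theta''\in\mathbb R^{q+1}$. Let $\mathcal N$ be a maximal $\eta$-separated subset of the unit sphere of $\mathbb R^{q+1}$. The balls of radius $\eta/2$ about its points have disjoint interiors and lie in a shell of thickness $\eta$. Comparing volumes gives
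$$|\mathcal N|\le2(q+1)(1+2/\eta)^q .$$
Let $\tau'$ be the least positive integer such that
$$8\sum_{j\ge\tau'}2^{j/\tau'}|g_j|\le\eta .$$
For a fixed plant, $\tau'=O(\log(2/\eta))$.

The observer works in *stages* $h=0,1,\dots$ of length $\Lambda=(W+\tau')|\mathcal N|$. It holds an estimate $\hat\theta$, which is constant during a stage, and a candidate $\tilde\theta$. Both are initially zero. Put $\rho_h=2^{-h}$.

Stage $h$ consists of one *trial* of length $\tau'+W$ for each $w\in\mathcal N$. During that trial, set
$$V_k=V=\begin{bmatrix}I_{\ell-1}&0\\0&\hat\theta''+\rho_hw\end{bmatrix}\in\mathbb R^{p\times\ell}.$$
The reduced filter starts from zero at time $0$ and is never reset:
$$\Upsilon_{k+1}=A\Upsilon_k+b\,u_k^TV_k,\qquad\psi_{k+1}^T=s_k(c\,\Upsilon_k+g_0u_k^TV_k).$$

Over the last $W$ steps of the trial, the observer accumulates the Gram matrix of the vectors $(\psi_k,y_k)$. With $\delta=\sqrt W\eta\rho_h$, this matrix determines the function
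$$Q(\alpha)=\sum_k(y_k-\psi_k^T\alpha)^2+\delta^2\|\alpha\|^2,\qquad\alpha\in\mathbb R^\ell .$$
Let $\alpha^*$ be its minimizer, and let $\chi$ be $9-Q(\alpha^*)/\delta^2$ clipped to $[0,1]$. At the end of the trial, update
$$\tilde\theta\leftarrow(1-\chi)\tilde\theta+\chi V\alpha^*$$
and reset the Gram matrix to zero. At the end of the stage, set $\hat\theta\leftarrow\tilde\theta$. The state estimate is $\hat\xi_k=\Upsilon_k\hat\alpha_k$, where $\hat\alpha_k=(\hat\theta_k',1)$.

The stored variables are $\Upsilon$, $\psi$, the Gram matrix, $\hat\theta$ and $\tilde\theta$. The schedule depends only on $k$. The updates are continuous on the closed set where the Gram matrix is positive semidefinite, so they extend continuously to the whole state space. This is therefore an observer (4) of order
$$m_\ell=n\ell+\ell+\tfrac12(\ell+1)(\ell+2)+2p .$$

**Theorem 2.** *For every $\theta\in\mathbb B^p$ and every $(W,\mu)$-exciting sequence, this observer satisfies $\|\hat\theta_k-\theta\|\le2^{-\lfloor k/\Lambda\rfloor}$, and $\hat\xi_k-\xi_k\to0$ exponentially. In particular, for $m\ge m_\ell$,*
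$$T(m,W,\mu)\le2\Lambda\le4(q+1)(W+\tau')\big(21\sqrt W/\mu\big)^{q}.\tag{12}$$

**Proof.** Assume that $\|\hat\theta-\theta\|\le\rho_{h'}$ in every stage $h'\le h$. This is true for $h=0$. Consider a trial of stage $h$ with matrix $V$. Stack $\phi_k^T$, $\psi_k^T$ and $y_k$ over its last $W$ steps into $\Phi$, $\Psi$ and $Y=\Phi\theta$. Then $\|\Phi\|\le\sqrt W$, and the least singular value of $\Phi$ is at least $\mu$.

*Filter error.* We have
$$\psi_k-V^T\phi_k=s_{k-1}\sum_{j=0}^{k-1}g_j(V_{k-1-j}-V)^Tu_{k-1-j}.$$
On the steps considered, the terms with $j<\tau'$ vanish. The time $k-1-j$ lies in a stage $h'\ge h-1-j/\Lambda$, and in that stage $\hat\theta''+\rho_{h'}w$ is within $2\rho_{h'}$ of $\theta''$. Thus
$$\|V_{k-1-j}-V\|\le4\rho_{h'}\le8\cdot2^{j/\tau'}\rho_h .$$
By the definition of $\tau'$, we get $\|\psi_k-V^T\phi_k\|\le\eta\rho_h$. Hence $\|\Psi-\Phi V\|\le\delta$.

*Accepted candidates are accurate.* If $\chi>0$, then $Q(\alpha^*)\le9\delta^2$, and so
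$$\mu\|\theta-V\alpha^*\|\le\|Y-\Psi\alpha^*\|+\delta\|\alpha^*\|\le\sqrt{2Q(\alpha^*)}\le5\delta=\mu\rho_h/2 .$$

*Some candidate is fully accepted.* The point $\theta''$ lies in the closed ball of radius $\rho_h$ about $\hat\theta''$. Follow the ray from the origin through $\theta''$ to the point where it leaves this ball, using any ray if $\theta''=0$. This gives
$$\theta''=t(\hat\theta''+\rho_hw^*),\qquad\|w^*\|=1,\quad0\le t\le1 .$$
Take the trial with $\|w-w^*\|\le\eta$, and let $\alpha=(\theta',t)$. Then $\|\alpha\|\le\sqrt2$ and $\|\theta-V\alpha\|\le\eta\rho_h$. Therefore
$$Q(\alpha)\le\big((1+\sqrt2)^2+2\big)\delta^2\le8\delta^2,$$
and $\chi=1$ in this trial.

From that trial until the end of the stage, $\tilde\theta$ stays within $\rho_h/2$ of $\theta$ by convexity. This completes the induction.

*State error.* We have
$$\hat\xi_k-\xi_k=\sum_{j=1}^kA^{j-1}b\,u_{k-j}^T(V_{k-j}\hat\alpha_k-\theta).$$
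The last factor has norm at most $3\cdot2^{-\lfloor(k-j)/\Lambda\rfloor}$. Since $A$ is Schur stable, the sum decays exponentially. ∎

**Corollary 2.** *Fix the plant, and let $W=W(\mu)$ satisfy $W/\log(1/\mu)\to\infty$ and $\log W/\log(1/\mu)\to0$ as $\mu\to0$. If $1\le\ell\le p-1$ and $m_\ell\le m\le n(\ell+1)-2$, then*
$$\lim_{\mu\to0}\frac{\log T(m,W,\mu)}{\log(1/\mu)}=p-\ell=p-\Big\lfloor\frac mn\Big\rfloor .$$
*For $m\ge m_p$ the limit is zero.*

To see this, take $L=\lfloor W/(2\tau)\rfloor$, which tends to infinity, and compare (6) with (12). In the block $n\ell\le m<n(\ell+1)$, at most $m_\ell-n\ell+1\le p(p+7)/2$ orders are left out, whatever the value of $n$.

**Remark 3.** Let $n\ge p+3$, with windows as in Corollary 2. By Corollary 1, no observer (4) of order $n_x+n_\theta$ has an exponent below $p-1$. Since $m_1=n_x+n_\theta+p+3$, this exponent is reached with $p+3$ further states. Any smaller exponent requires order at least $2n-1$.

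## 6. Example

Consider a signal that is measured intermittently together with its echo:
$$y_{k+1}=\tfrac12s_k(u_k+u_{k-n})^T\theta .$$
This is (2) with $A$ the lower shift matrix, $b=e_1$, $c=e_n^T/2$ and $g_0=1/2$. Here $\kappa=1/4$, $\tau=2n+1$ and $\tau'\le n+1$. Choose
$$L=4p,\qquad W=8p(2n+1),\qquad\mu=(24000\,N^6)^{-2}.$$
Both $W$ and $1/\mu$ are polynomial in the dimensions, and $\beta=1/N$. For $1\le\ell\le p-1$, Theorems 1 and 2 give
$$T(m,W,\mu)\ge\tfrac15(np)^{p-\ell}\quad\text{if }m\le n(\ell+1)-2,\qquad\quad T(m_p,W,\mu)\le4(W+n+1).$$

In particular, let $n=p$ be even. Every observer (4) with at most $p^2/2$ states needs at least $p^p/5$ steps in the worst case. With $(3p^2+9p+2)/2$ states, $O(p^2)$ steps suffice.

The example also limits $\mathbb L_2$ bounds of the kind sought by Srinivasarengan *et al.* (2017). Suppose that an observer of order $m\le n(\ell+1)-2$ satisfies
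$$\sum_{k=0}^K\|\hat\theta_k-\theta\|^2\le C_0+\Gamma\sum_{k=0}^K\big(\|x_k\|^2+\|u_k\|^2+s_k^2\big)$$
with $C_0,\Gamma\ge0$, for all $K$, all $\theta\in\mathbb B^p$ and all $(W,\mu)$-exciting sequences. Each summand on the right is at most $n+3$. Taking $K=J\tau$ and using (11), we obtain
$$\Gamma\ge\frac1{8(n+3)(2n+1)}\qquad\text{or}\qquad C_0\ge\frac{(np)^{p-\ell}}{40}.$$
In contrast, the observer of Sec. 5 with $\ell=p$ satisfies this bound with $\Gamma=0$ and $C_0=4\Lambda/3=O(np)$.

## 7. Concluding Remarks

For the plants (2), the auxiliary filter cannot be removed without loss by any choice of gains or continuous update laws. In the regime of Corollary 2, each missing column multiplies the optimal settling time by $\mu^{-1+o(1)}$. The obstruction already occurs with one measured premise variable, a known initial state and no noise. It therefore limits any continuous deterministic design for a T-S class that contains these plants.

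The lower bound is a worst-case statement, and its inputs depend on the observer. It does not apply to randomized observers whose random choices are independent of the inputs. The constants have not been optimized. It remains to determine the exact exponent for a fixed window, and for the orders left out of Corollary 2.
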